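# Generalization at New Inputs via the Observed Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of a fitted model to its own responses governs its generalization gap at the training inputs. We prove that it also governs the gap at new inputs, for every input distribution. The result covers all penalized least squares problems that are convex in prediction space, including the Lasso and overparameterized one hidden layer ReLU networks with weight decay. For a bounded regression function and strongly log concave noise, with probability $1-\delta$ the test and training losses of every clipped minimizer differ by $O(\mathrm{df}/n+\sqrt{\log(n/\delta)/n})$. Here $\mathrm{df}$ is the trace of the response Jacobian at the observed sample. No input dimension, width, parameter norm or dictionary size appears. More precisely, we identify the gap as a weighted sum of leverages, which gives a random design counterpart of Stein's formula. The proof rests on a new exponential inequality in which one Jacobian determinant pays for the entire dependence of the predictor on the data. For ReLU networks, the resulting bound depends only on the rank of the learned features and the spectrum of the trained Jacobian.

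## 1 Introduction

A trained model often depends on its responses through far fewer directions than it has parameters. The number of such directions can be computed from the fit. Does a small value certify that the model predicts well at inputs it has never seen?

Kharel, Kuzborskij, Rebeschini and Abbasi-Yadkori [1] prove a result of this kind for nonlinear least squares under fixed design. Under a regularity assumption on the selection of minimizers, they bound the expected gap at the training inputs by $O(\sqrt{\mathbb E[d_{\rm eff}]/n})$, where $d_{\rm eff}$ is an effective dimension of the trained model. Their experiments suggest more: a score computed from one fit tracks the gap on held out inputs. They leave random design open and propose to approach it through Gaussian inputs and derivatives with respect to the inputs. We show that neither is needed when the problem is convex in prediction space.

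**Setup.** Let $(X_i,Y_i)_{i\le n}$ be independent draws from a law $P$ on $\mathcal X\times\mathbb R$. The law of $X$ is arbitrary. Given $X=x$, the response has a positive continuous density $\rho(\cdot\mid x)$ on $\mathbb R$. For a model $f(x;\theta)$, $\theta\in\Theta$, and a real valued penalty $\Omega$, consider

$$
\frac12\sum_{i=1}^n\bigl(f(X_i;\theta)-Y_i\bigr)^2+\Omega(\theta).\tag{1}
$$

Ridge regularization corresponds to $\Omega(\theta)=n\lambda\|\theta\|^2/2$. Write $\mathcal M$ for the set of global minimizers and $h\in\mathbb R^n$ for the vector of fitted values. With the inputs held fixed, put

$$
S=\frac{\partial h}{\partial Y},\qquad \mathrm{df}=\operatorname{tr}S,\qquad d_{\rm eff}=\operatorname{tr}S^2 .
$$

The diagonal entries $S_{ii}$ are the leverages.

Under fixed design and Gaussian noise of variance $\sigma^2$, Stein's formula says that the expected gap in half squared error is $\sigma^2\mathbb E[\mathrm{df}]/n$ [2, 3]. This identity fails under random design, where extra bias and variance terms appear [4]. That failure has motivated new definitions of degrees of freedom [5].

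Positive results for random design have used more structure. Ridge regression is well understood when the features are fixed in advance [6]. For general convex penalties, Bellec [7] estimates the test error from $\mathrm{df}$ in a linear model with Gaussian covariates. Compression bounds are distribution free and use an observed complexity [8, 9]. However, they count the observations that the solution depends on, and a least squares solution typically depends on all $n$.

### 1.1 Summary of contributions

1. **An exponential inequality for the trained predictor.** The Chernoff bound for a fixed predictor remains valid for the trained one after inserting a factor $\det(I-AS)$, with $A$ an explicit diagonal matrix (Theorem 4).

2. **A random design Stein formula.** For regular bounded losses, the realized gap equals $n^{-1}\sum_iK_iS_{ii}$ up to $O(\sqrt{\log(n/\delta)/n})$. The weights $K_i$ are explicit, with an interval of values at exactly interpolated points (Theorem 5). For square loss this gives
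$$
|\text{test loss}-\text{training loss}|\lesssim\frac{\mathrm{df}}n+\sqrt{\frac{\log(n/\delta)}n}\le\sqrt{\frac{d_{\rm eff}}n}+\sqrt{\frac{\log(n/\delta)}n}
$$
simultaneously for all minimizers (Corollary 6).

3. **A test error bound from learned feature geometry.** For one hidden layer ReLU networks of width greater than $n$, the quantity $\mathrm{df}$ is at most the rank of the hidden features plus the ridge degrees of freedom of the trained Jacobian (Corollary 10). This needs no selection assumption, activation margin or curvature factor.

**Table 1.** Related guarantees. The hypotheses differ, so the rows are not ordered by strength.

| Reference | Inputs | Predictors | Guarantee |
|---|---|---|---|
| Stein [2] | Fixed | Weakly differentiable fits | Expected gap from $\mathbb E[\mathrm{df}]$ |
| Kharel et al. [1] | Fixed | Regular selections of local minimizers | Expected gap from $\mathbb E[d_{\rm eff}]$ |
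| Hsu et al. [6] | Random, leverage conditions | Ridge with fixed features | Risk from the population spectrum |
| Bellec [7] | Gaussian, $p/n$ bounded | Linear, convex penalty | Risk estimate from observed $\mathrm{df}$ |
| Campi and Garatti [8] | Arbitrary law | Stable compression schemes | Risk from observed compression size |
| This paper | Arbitrary law | Convex in prediction space | Realized gap from observed leverages |

## 2 Effective Dimension and Generalization under Random Design

We use the following conventions. The spaces $\mathcal X$ and $\Theta$ are standard Borel, and $f,\Omega,\rho$ are Borel. The penalty stays the same when we change the sample size. For every sample of size at most $n$, the minimum of (1) is attained and is a Borel function of the sample. Throughout, $\delta\in(0,1)$ and

$$
t=\log(6e\sqrt n/\delta).
$$

### 2.1 Effective dimension at the observed sample

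**Definition 1 (Prediction convexity).** Problem (1) is *prediction convex* if, for all $x_1,\dots,x_n$, the set

$$
\mathcal C=\{(f(x_1;\theta),\dots,f(x_n;\theta),z):\theta\in\Theta,\ z\ge\Omega(\theta)\}
$$

is convex.

This holds for every convex penalty on a convex class of functions. It also holds for some objectives that are nonconvex in $\theta$, as Section 3 shows. We assume it for the rest of this section.

**Lemma 2 (The fitted map).** *For a sample of size at most $n$, a parameter $\theta$ is a minimizer if and only if its residuals $r_i=y_i-f(x_i;\theta)$ satisfy*

$$
\sum_i r_i\bigl(f(x_i;\theta')-f(x_i;\theta)\bigr)\le\Omega(\theta')-\Omega(\theta)\quad\text{for all }\theta'\in\Theta.\tag{2}
$$

*All minimizers have the same fitted vector $h(y)$. The map $h$ is $1$-Lipschitz. Its derivative $S$ exists almost everywhere, is symmetric, and satisfies $0\preceq S\preceq I$.*

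This is standard convex analysis (Appendix B.1). It gives $d_{\rm eff}\le\mathrm{df}\le\sqrt{n\,d_{\rm eff}}$. Along a smooth branch of nondegenerate minimizers, $S=J\widehat H_\lambda^{-1}J^\top/n$, where $J$ is the parameter Jacobian and $\widehat H_\lambda$ is the Hessian of (1) divided by $n$. Thus $d_{\rm eff}$ is the effective dimension of [1]. Different minimizers may disagree away from the sample, and our bounds hold for all of them at once.

### 2.2 A determinant inequality

Let $w(x,y,u)>0$ be a Borel function of an input, a response and a prediction. Define

$$
T_-(x,y,u)=\int_{-\infty}^y w(x,y',u)\rho(y'\mid x)\,dy',\qquad
T_+(x,y,u)=1-\int_y^\infty w(x,y',u)\rho(y'\mid x)\,dy',
$$

and put $a_\pm=-\partial_uT_\pm/\partial_yT_\pm$.

**Definition 3 (Admissible weight).** The function $w$ is *admissible* if the following hold for each $x$.

1. It is continuous in $(y,u)$, and $\int w(x,y,u)\rho(y\mid x)\,dy\le1$ for all $u$.
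2. The functions $T_\pm$ are locally Lipschitz in $(y,u)$, and are $C^1$ when $u$ lies outside a finite set.
3. Outside that set, $|a_+|\le1/2$ for $y\ge u$ and $|a_-|\le1/2$ for $y\le u$.

Set $a=a_+$ if $y>u$, $a=a_-$ if $y<u$, and $a=\max(a_+,a_-)$ if $y=u$. Derivatives in $u$ are taken to be zero at the exceptional values. This choice has no effect, since row $i$ of $S$ vanishes almost everywhere on each level set of $h_i$.

For any function $w(x,y,u)$, write $Pw_\theta=\mathbb E\,w(X,Y,f(X;\theta))$, where $(X,Y)$ is a fresh observation.

**Theorem 4 (Determinant inequality).** *Let $w$ be admissible and let $A=\operatorname{diag}(a(X_i,Y_i,h_i))$. Then*

$$
\mathbb E\Bigl[\det(I-AS)\,\prod_{i=1}^n w(X_i,Y_i,h_i)\,\sup_{\theta\in\mathcal M}e^{\,n(1-Pw_\theta)}\Bigr]\le e\sqrt n.\tag{3}
$$

The determinant is positive because $\|AS\|_{\rm op}\le1/2$. For a predictor that ignores the data, $S=0$ and the left side is at most one. In general, $-\log\det(I-AS)$ plays the role of the relative entropy in a PAC-Bayes bound, although there is no prior and the predictor is deterministic.

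*Proof sketch.* Replace each response $Y_i$ by $T_\pm(X_i,Y_i,h_i)\in(0,1)$, choosing the sign of its residual. Above an input $x$ with prediction $u$, this leaves an empty band of length $1-\int w\rho\,dy$. Now add $N-n$ observations inside the bands of the fitted predictor and assign them residual zero. They do not disturb (2).

The main step is that the enlarged configuration determines which $n$ observations were original and what their responses were. This follows by playing the monotonicity in (2) against the opposite monotonicity of $T_\pm$. The $\binom Nn$ choices of original observations therefore give disjoint subsets of $(0,1)^N$. Computing their volumes yields

$$
\binom Nn\,\mathbb E\Bigl[\det(I-AS)\prod_{i=1}^nw(X_i,Y_i,h_i)\,\sup_{\theta\in\mathcal M}(1-Pw_\theta)^{N-n}\Bigr]\le1.\tag{4}
$$

Averaging over a Poisson distributed $N$ gives (3). Appendix B.2 contains the full proof. ∎

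The count of disjoint subsets is borrowed from the scenario approach and stable compression [8, 9]. The change of variables is in the spirit of Ramer's formula [10]. That an exactly fitted observation does not move the fit goes back to Craven and Wahba [11]. The new ingredient is the band, which turns least squares into a compression scheme at the cost of a determinant.

### 2.3 From the determinant to generalization

Call a Borel function $g(x,y,u)\in[0,1]$ a *regular loss* if the following hold for each $x$. It is continuous in $(y,u)$, it is Lipschitz in $u$ uniformly in $y$, and $\partial_ug$ is continuous in $(y,u)$ when $u$ lies outside a finite set. Define

$$
K_+=-\frac{\int_y^\infty\partial_ug(x,y',u)\rho(y'\mid x)\,dy'}{\rho(y\mid x)}\quad(y\ge u),\qquad
K_-=\frac{\int_{-\infty}^y\partial_ug(x,y',u)\rho(y'\mid x)\,dy'}{\rho(y\mid x)}\quad(y\le u).
$$

If $Y_i\ne h_i$, exactly one of these is defined at $(X_i,Y_i,h_i)$, and both $\underline K_i$ and $\overline K_i$ denote its value. If $Y_i=h_i$, they denote the smaller and the larger of the two values. Put $g_i=g(X_i,Y_i,h_i)$.

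**Theorem 5 (Random design Stein formula).** *Let $g$ be a regular loss with $|K_\pm|\le\Lambda$, where $\Lambda\ge1$. With probability at least $1-\delta/3$, every $\theta\in\mathcal M$ satisfies*

$$
\frac1n\sum_i\underline K_iS_{ii}-5\Lambda\sqrt{\frac tn}
\;\le\;Pg_\theta-\frac1n\sum_ig_i\;\le\;
\frac1n\sum_i\overline K_iS_{ii}+5\Lambda\sqrt{\frac tn}.
$$

*Proof sketch.* Apply Markov's inequality to (3) with $w=1-\tau g$. Then $a_\pm=\tau K_\pm/w$, and the first order term of $-\log\det(I-AS)$ is $\tau\sum_i\overline K_iS_{ii}$. Replacing $g$ by $1-g$ gives the lower bound. See Appendix B.3. ∎

When no residual vanishes, the two sums coincide and the theorem determines the gap with leading constant one. The model may be misspecified, the noise may be heteroscedastic, and $\mathrm{df}$ may be of order $n$.

We now specialize to square loss. Suppose that $Y=f^\star(X)+\xi$ with $|f^\star|\le B$ for some $B>0$. Let $\xi$ be independent of $X$, with mean zero and density $\nu=e^{-V}$ on $\mathbb R$, where $V$ is $C^2$ and $V''\ge\sigma^{-2}$. Write $[u]$ for $u$ clipped to $[-B,B]$, and define

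$$
\mathrm{gen}(\theta)=\frac12\mathbb E\bigl(Y-[f(X;\theta)]\bigr)^2-\frac1{2n}\sum_i\bigl(Y_i-[f(X_i;\theta)]\bigr)^2 .
$$

Clipping is used only for evaluation, and the training objective is still (1). Put

$$
\Gamma=\max\Bigl\{\frac{\mathbb P(\xi>-2B)}{\nu(-2B)},\ \frac{\mathbb P(\xi<2B)}{\nu(2B)}\Bigr\},\qquad
\varepsilon_n=C(\sigma^2+B^2+B\Gamma)\sqrt{\frac tn},
$$

where $C$ is a sufficiently large universal constant.

**Corollary 6 (Square loss generalization).** *Let $t\le n$. With probability at least $1-\delta$, every $\theta\in\mathcal M$ satisfies*

$$
|\mathrm{gen}(\theta)|\le(\sigma^2+2B\Gamma)\frac{\mathrm{df}}n+\varepsilon_n.\tag{5}
$$

*If $\xi\sim\mathcal N(0,\sigma^2)$, then on the same event*

$$
\Bigl|\mathrm{gen}(\theta)-\frac{\sigma^2}n\sum_{i:|h_i|<B}S_{ii}\Bigr|
\le\frac\Gamma n\sum_i\bigl|[h_i]-f^\star(X_i)\bigr|\,S_{ii}+\varepsilon_n.\tag{6}
$$

The sum on the right of (6) is $o(\mathrm{df})$ whenever the leverage weighted average error tends to zero. In that regime the classical covariance penalty of the clipped fit is also correct at new inputs, up to $o(\mathrm{df}/n)+\varepsilon_n$.

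For Gaussian noise, $\Gamma$ grows exponentially in $B^2/\sigma^2$. Such growth is unavoidable in (5), by Appendix A.2. It disappears if we allow a constant multiple of the excess training error.

**Corollary 7 (A certificate with polynomial constants).** *Let $\xi\sim\mathcal N(0,\sigma^2)$ and $t\le n$. With probability at least $1-\delta$, every $\theta\in\mathcal M$ satisfies*

$$
\mathbb E\bigl([f(X;\theta)]-f^\star(X)\bigr)^2\le\max(\sigma^2,4B^2)\Bigl[4\Bigl(\frac{\|Y-h\|^2}{n\sigma^2}-1\Bigr)+41\frac{\mathrm{df}}n+324\sqrt{\frac tn}\Bigr].
$$

Given $B$ and $\sigma$, the right side is computed from the training sample. Both corollaries are proved in Appendix B.4.

## 3 How Learned Geometry Controls Test Error

### 3.1 Sparse models

For the Lasso, $\mathrm{df}$ is almost surely the rank of the selected columns [12]. By (5), a solution with $s$ nonzero coefficients has gap $O(s/n+\sqrt{t/n})$. This holds for every finite dictionary and every input law. It requires no restricted eigenvalue condition and contains no logarithm of the dictionary size, although the features were selected using the same data.

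### 3.2 One hidden layer ReLU networks

Let

$$
f(x;\theta)=\sum_{j=1}^qc_j(v_j^\top x)_+,\qquad\Omega(\theta)=\frac{n\lambda}2\sum_{j=1}^q\bigl(c_j^2+\|v_j\|^2\bigr),\qquad\lambda>0,
$$

with $x\in\mathbb R^d$ and both layers trained. Hidden biases are included by appending a constant coordinate to $x$. The next proposition collects known consequences of overparameterization [13, 14].

**Proposition 8 (Hidden convexity).** *If $q>n$, the problem is prediction convex. Every local minimizer with a zero unit is global, and so is every strict local minimizer.*

At a minimizer, let $k$ be the rank of the $n\times q$ matrix with entries $(v_j^\top X_i)_+$. It is at most the number of distinct directions among the nonzero units. Let $J$ be the trained parameter Jacobian, with the ReLU derivative set to zero at the kink. Denote the eigenvalues of $\widehat G=J^\top J/n$ by $\mu_1\ge\mu_2\ge\cdots$.

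**Proposition 9 (Sensitivity from trained features).** *For all inputs, almost every response vector and every global minimizer,*

$$
\mathrm{df}\le k+\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad
k\le d_{\rm eff}\le k+\sum_j\Bigl(\frac{\mu_j}{\mu_j+\lambda}\Bigr)^2 .
$$

*Proof sketch.* For almost every response vector, each minimizer lies on a smooth family of minimizers with constant activation signs. This type of stratification is familiar from degrees of freedom calculations [15, 16]. Along the family, residual curvature cancels the penalty in the radial direction of each unit. All other directions keep the ridge penalty or are frozen by a kink. Thus $S$ is the smoother matrix of a ridge regression with $k$ unpenalized features. See Appendix C. ∎

Following [1], let $\mathcal C_J(\varepsilon)$ be the covering number of the rows of $J$ at radius $\varepsilon$.

**Corollary 10 (Test error from the trained Jacobian).** *Let $q>n$, and impose the hypotheses of Corollary 6 on the data. With probability at least $1-\delta$, every global minimizer satisfies*

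$$
|\mathrm{gen}(\theta)|\le\frac{\sigma^2+2B\Gamma}n\Bigl(k+\sum_j\frac{\mu_j}{\mu_j+\lambda}\Bigr)+\varepsilon_n .
$$

*The sum is at most $\inf_{\varepsilon>0}\{\mathcal C_J(\varepsilon)+\varepsilon^2/\lambda\}$.*

The learned kernel can therefore be treated as if it had been chosen before seeing the data, at a price of $k$ degrees of freedom. The manifold and activation region estimates for $\mathcal C_J$ in [1] now bound the gap at new inputs.

## 4 Discussion

Under response noise and prediction convexity, differentiating the fit with respect to the responses suffices to control generalization over the inputs. The bound uses the one dataset at hand and holds with high probability. A choice among $m$ penalties fixed in advance adds $\log m$ to $t$.

The results concern exact global minimizers and continuously distributed responses. They do not cover general local minimizers of narrow networks, or deeper networks with weight decay. Without prediction convexity, even a global minimizer can have $S=0$ and a constant gap (Appendix A.1). The selection assumption of [1] does not reach deeper homogeneous networks either: under Gaussian noise it forces their fitted values to vanish (Appendix A.3). A theory for those models has to account for jumps between minimizers. We also do not know whether the $\log n$ in $t$ can be removed.

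## Appendix A. The Role of the Assumptions

In the first two examples, $X$ is uniform on a set of $n^3$ points, so the training inputs are distinct with probability tending to one. We take $f^\star=0$, standard Gaussian noise and $\Omega=0$.

### A.1 Prediction convexity cannot simply be dropped

Let the model consist of all functions into $\{-1,1\}$, and take $B=1$. The fitted map is locally constant almost everywhere, so $S=0$. On distinct inputs $h_i=\operatorname{sign}Y_i$. The gap therefore converges in probability to $\mathbb E|\xi|=\sqrt{2/\pi}$.

### A.2 The constant in (5) must grow exponentially

Let the model consist of all functions into $[B/2,B]$, a convex class. Choose the minimizer that equals $B$ off the sample. Then, in probability,

$$
\mathrm{df}/n\to\mathbb P(B/2<\xi<B)\le e^{-B^2/8}.
$$

The test loss tends to $(1+B^2)/2$, while the limiting training loss is at most $(1+B^2/4)/2$. So in any bound of the form (5) with a vanishing remainder, the coefficient of $\mathrm{df}/n$ is at least $\frac38B^2e^{B^2/8}$.

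### A.3 Deeper homogeneous networks

**Proposition 11.** *Fix the inputs. Suppose that $f(x_i;\cdot)$ is continuous on $\mathbb R^p$ and positively homogeneous of degree $D>2$, and use a ridge penalty with $\lambda>0$. Suppose a rule selects a local minimizer for almost every $y$, and its fitted map $h$ lies in $W^{1,2}$ of a nondegenerate Gaussian law. Then $h=0$ almost everywhere.*

*Proof.* Stationarity under scaling gives $D\langle y-h,h\rangle=n\lambda\|\theta\|^2$. In particular $\|h\|\le\|y\|$. Homogeneity gives $\|h\|\le c\|\theta\|^D$. Hence either $h=0$ or $\|y\|\|h\|^{1-2/D}\ge c'$, for a constant $c'>0$.

It follows that $h=0$ near the origin. It also follows that on each ball centred at the origin, $\|h\|$ takes values in $\{0\}\cup[\eta,\infty)$ for some $\eta>0$. On that ball, $\min(\|h\|,\eta)$ is a Sobolev function with at most two values. Its weak gradient vanishes, so it is constant, and the constant is zero. ∎

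## Appendix B. Generalization Proofs

Under the conventions of Section 2, the sets below are analytic and the suprema are upper semianalytic. They are therefore measurable for the completed measures.

We use three facts about locally Lipschitz maps between Euclidean spaces [17]:

- They are differentiable almost everywhere.
- Two such maps have the same derivative almost everywhere on the set where they agree.
- An injective one between spaces of equal dimension satisfies the change of variables formula.

### B.1 Proof of Lemma 2

Convexity of $\mathcal C$ passes to smaller samples by projection. Minimizing (1) amounts to minimizing $\|u-y\|^2/2+z$ over $(u,z)\in\mathcal C$, and (2) is the first order condition for this convex problem.

Adding (2) for two response vectors $y,y'$, with fitted vectors $h,h'$, gives $\|h-h'\|^2\le\langle y-y',h-h'\rangle$. So $h$ is unique and $1$-Lipschitz. It is a subgradient of the convex function

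$$
y\mapsto\sup_{(u,z)\in\mathcal C}\bigl\{\langle y,u\rangle-\|u\|^2/2-z\bigr\},
$$

and by continuity it is the gradient. Its derivative is therefore symmetric and positive semidefinite almost everywhere, with norm at most one. ∎

### B.2 Proof of Theorem 4

Fix $N\ge n$ and inputs $x_1,\dots,x_N$. Define the edges, the length and the minimal edge speed of the $j$th band by

$$
\pi_j^\pm(u)=T_\pm(x_j,u,u),\qquad\beta_j=\pi_j^+-\pi_j^-,\qquad\omega_j=\min\{(\pi_j^-)',(\pi_j^+)'\}.
$$

Since $\partial_yT_\pm=w\rho$, we have

$$
\beta_j(u)=1-\int w(x_j,y,u)\rho(y\mid x_j)\,dy\ge0,
$$

and, for all but finitely many $u$,

$$
\omega_j(u)=w(x_j,u,u)\,\rho(u\mid x_j)\,\bigl(1-a(x_j,u,u)\bigr)>0.\tag{7}
$$

For a prediction $u$ and a residual $r$, define a subset of $(0,1)$ by

$$
G_j(u,r)=\begin{cases}\{T_-(x_j,u+r,u)\},&r<0,\\ [\pi_j^-(u),\pi_j^+(u)],&r=0,\\ \{T_+(x_j,u+r,u)\},&r>0.\end{cases}
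$$

If $r>r'$, every element of $G_j(u,r)$ is strictly larger than every element of $G_j(u,r')$. For fixed $r$, both endpoints of $G_j(u,r)$ are strictly increasing in $u$, because their derivatives have the form $w\rho(1-a_\pm)>0$.

Say that $(\theta,r)\in\Theta\times\mathbb R^N$ *explains* $p\in(0,1)^N$ if two conditions hold. First, (2) holds with the sum taken over all $N$ inputs. Second, $p_j\in G_j(f(x_j;\theta),r_j)$ for every $j$.

**Lemma 12 (Unique explanation).** *If $(\theta,r)$ and $(\theta',r')$ explain the same $p$, then $r=r'$. Moreover, $f(x_j;\theta)=f(x_j;\theta')$ whenever $r_j\ne0$.*

*Proof.* Write $u_j=f(x_j;\theta)$ and $u_j'=f(x_j;\theta')$. Adding the two instances of (2) gives

$$
\sum_j(r_j-r_j')(u_j-u_j')\ge0 .
$$

If $r_j>r_j'$ and $u_j\ge u_j'$, then

$$
p_j\ge\min G_j(u_j,r_j)>\max G_j(u_j,r_j')\ge\max G_j(u_j',r_j')\ge p_j,
$$

which is impossible. By symmetry, every summand with $r_j\ne r_j'$ is strictly negative. Thus $r=r'$. When $r_j\ne0$, the set $G_j(u,r_j)$ is a single point that increases strictly with $u$, so $u_j=u_j'$. ∎

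The next lemma handles nonunique minimizers and exactly interpolated observations. A supremum over the empty set is zero.

**Lemma 13 (Volume swept by the bands).** *For $E\subseteq[N]$ and a bounded upper semianalytic $\psi:\mathbb R^E\to[0,\infty)$,*

$$
\int_{(0,1)^E}\sup\{\psi(u):p_j\in G_j(u_j,0)\ \forall j\in E\}\,dp
\ \ge\ \sum_{Z\subseteq E}\int_{\mathbb R^Z}\prod_{j\in Z}\omega_j(u_j)\ \sup_{u_{E\setminus Z}}\Bigl[\psi(u)\prod_{j\in E\setminus Z}\beta_j(u_j)\Bigr]du_Z .
$$

*Proof.* Suppose first that there is one coordinate, and fix $u_0$. Split $(0,1)$ at $\pi^-(u_0)$ and $\pi^+(u_0)$. On the left part substitute $p=\pi^-(u)$ with $u<u_0$. On the right part substitute $p=\pi^+(u)$ with $u>u_0$. In both cases the integrand is at least $\psi(u)$, and on the middle part it is at least $\psi(u_0)$. Taking the supremum over $u_0$ bounds the integral below by

$$
\int\psi\,\omega\,du+\sup_u\psi(u)\beta(u).
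$$

For several coordinates, fix all $p_j$ except the first. Apply the one dimensional bound to the function of $u_1$ obtained by taking the constrained supremum of $\psi$ over the other coordinates. Then integrate over the other $p_j$. In the first resulting term, use the induction hypothesis for $\psi(u_1,\cdot)$. In the second, use it for $\sup_{u_1}\beta_1(u_1)\psi(u_1,\cdot)$. These give the terms in which $Z$ does and does not contain the first coordinate. ∎

*Proof of Theorem 4.* For $R\subseteq[N]$ with $|R|\le n$ and $y\in\mathbb R^R$, let $\mathcal M^R(y)$, $h^R$, $S^R$ and $A^R$ refer to the sample $(x_j,y_j)_{j\in R}$. Define

$$
\mathcal J_R(y)=\det(I-A^RS^R)\prod_{j\in R}w(x_j,y_j,h_j^R)\,\rho(y_j\mid x_j),
$$

with $\mathcal J_\emptyset=1$.

**Step 1: disjoint images.** Let $U_R$ be the open set of $y\in\mathbb R^R$ for which every residual is nonzero. For $y\in U_R$, let $\Psi_R(y)_j$ be the unique element of $G_j(h_j^R,y_j-h_j^R)$, and set

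$$
\mathcal B_R(y)=\bigcup_{\theta\in\mathcal M^R(y)}\ \prod_{j\notin R}G_j(f(x_j;\theta),0).
$$

By Lemma 2, each point of $\{\Psi_R(y)\}\times\mathcal B_R(y)$ is explained by some $\theta\in\mathcal M^R(y)$, with residual vector $y-h^R(y)$ extended by zeros. By Lemma 12, that point determines $R$, the residuals and the fitted values on $R$. It therefore determines $y$. So these sets are pairwise disjoint as $(R,y)$ varies. Lemma 12 applied to the inputs in $R$ alone also shows that $\Psi_R$ is injective.

The map $\Psi_R$ is locally Lipschitz, and almost everywhere

$$
\frac{\partial\Psi_R(y)_j}{\partial y_l}=w(x_j,y_j,h_j^R)\,\rho(y_j\mid x_j)\,\bigl(\mathbf 1\{j=l\}-A^R_{jj}S^R_{jl}\bigr).
$$

Where $h_j^R$ is not an exceptional value, this is the chain rule. Where it is exceptional, $\nabla h_j^R=0$ almost everywhere, and the formula follows from local Lipschitz continuity of $T_\pm$.

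Thus $\det D\Psi_R=\mathcal J_R>0$. Since $(0,1)^N$ has volume one, Fubini's theorem and a change of variables give

$$
1\ge\sum_{|R|\le n}\int_{U_R}\mathcal J_R(y)\operatorname{vol}\mathcal B_R(y)\,dy.\tag{8}
$$

**Step 2: restoring zero residuals.** Apply Lemma 13 with $E=[N]\setminus R$, taking $\psi$ to be the indicator of

$$
\{(f(x_j;\theta))_{j\notin R}:\theta\in\mathcal M^R(y)\}.
$$

The left side is $\operatorname{vol}\mathcal B_R(y)$. On the right, keep only the terms with $|Z|=n-|R|$. Put $H=R\cup Z$ and regard $u_Z$ as further responses $y_Z$.

Let $U_{H,R}$ be the set of $y\in\mathbb R^H$ whose residual vector has support exactly $R$. Zero residuals contribute nothing to (2). Hence, for $y\in U_{H,R}$, we have $y_R\in U_R$ and

$$
\mathcal M^H(y)=\{\theta\in\mathcal M^R(y_R):f(x_j;\theta)=y_j\ \forall j\in Z\},\qquad h^H(y)=(h^R(y_R),y_Z).
$$

Consequently $S^H=S^R\oplus I_Z$ almost everywhere on $U_{H,R}$. By (7), almost everywhere on that set,

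$$
\mathcal J_H(y)=\mathcal J_R(y_R)\prod_{j\in Z}\omega_j(y_j).
$$

For fixed $H$, the sets $U_{H,R}$ with $R\subseteq H$ partition $\mathbb R^H$. So (8) implies

$$
1\ge\sum_{|H|=n}\int_{\mathbb R^H}\mathcal J_H(y)\sup_{\theta\in\mathcal M^H(y)}\prod_{j\notin H}\beta_j(f(x_j;\theta))\,dy.\tag{9}
$$

**Step 3: averaging.** Draw $x_1,\dots,x_N$ independently from the law of $X$. In the term indexed by $H$, first integrate over the inputs outside $H$. For fixed $\theta$, the product of band lengths has expectation $(1-Pw_\theta)^{N-n}$. The expectation of a supremum is at least the supremum of the expectations, so (9) gives (4).

Finally, multiply (4) by $e^{-n}n^N/N!$ and sum over $N\ge n$. These multipliers sum to at most one. With $\bar\beta=\sup_{\theta\in\mathcal M}(1-Pw_\theta)\ge0$,

$$
\sum_{N\ge n}\frac{e^{-n}n^N}{N!}\binom Nn\bar\beta^{N-n}=\frac{e^{-n}n^n}{n!}\,e^{n\bar\beta}.
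$$

The bound $n!\le e\sqrt n\,(n/e)^n$ now gives (3). ∎

### B.3 Proof of Theorem 5

The eigenvalues of $AS$ equal those of $S^{1/2}AS^{1/2}$, so they are real and lie in $[-1/2,1/2]$. On this interval $-\log(1-z)\le z+z^2$. Writing $a_i=A_{ii}$, we also have

$$
\operatorname{tr}\bigl((AS)^2\bigr)=\sum_{i,j}a_ia_jS_{ij}^2\le\sum_ia_i^2(S^2)_{ii}\le\sum_ia_i^2 .
$$

Apply Markov's inequality to (3). For each admissible $w$, with probability at least $1-\delta/6$, all $\theta\in\mathcal M$ satisfy

$$
n(1-Pw_\theta)+\sum_i\log w(X_i,Y_i,h_i)\le\sum_ia_iS_{ii}+\operatorname{tr}\bigl((AS)^2\bigr)+t.\tag{10}
$$

Take $w=1-\tau g$ with $0<\tau\le1/(4\Lambda)$. Then $w\ge3/4$. Differentiation under the integral gives the required regularity and $a_\pm=\tau K_\pm/w$, so $w$ is admissible. Moreover,

$$
a_i\le\tau\overline K_i+\tfrac43\tau^2|\overline K_i|g_i,\qquad a_i^2\le\tfrac{16}9\tau^2\overline K_i^2,\qquad-\log(1-\tau g_i)\le\tau g_i+\tau^2g_i^2 .
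$$

Substitute these into (10) and use $0\le S_{ii}\le1$ to get

$$
Pg_\theta-\frac1n\sum_ig_i\le\frac1n\sum_i\overline K_iS_{ii}+\frac\tau n\sum_i\bigl(2g_i^2+3\overline K_i^2\bigr)+\frac t{n\tau}.\tag{11}
$$

If $t\le n/4$, choose $\tau=\sqrt{t/n}/(2\Lambda)$. The last two terms then sum to at most $4.5\Lambda\sqrt{t/n}$. If $t>n/4$, the upper bound is trivial because $5\Lambda\sqrt{t/n}\ge1+\Lambda$.

Replacing $g$ by $1-g$ replaces $\overline K_i$ by $-\underline K_i$ and proves the lower bound. ∎

### B.4 Square loss

We first record a known bound on Stein kernels. Let $\kappa(s)=\log\mathbb Ee^{s\xi}$, and define

$$
\nu_s(z)=e^{sz-\kappa(s)}\nu(z),\qquad\zeta_s(z)=\frac1{\nu_s(z)}\int_z^\infty\bigl(z'-\kappa'(s)\bigr)\nu_s(z')\,dz' .
$$

The functions $z-\kappa'(s)$ and $\sigma^2(V'(z)-s)-(z-\kappa'(s))$ are nondecreasing and have mean zero under $\nu_s$. Their integrals against $\nu_s$ over upper half lines are therefore nonnegative. Since $(V'-s)\nu_s=-\nu_s'$, this says that $0\le\zeta_s\le\sigma^2$. Integration by parts gives $\kappa''(s)=\int\zeta_s\nu_s\le\sigma^2$, and hence $\kappa(s)\le\sigma^2s^2/2$.

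*Proof of Corollary 6.* Put $b(x,u)=[u]-f^\star(x)$ and $b_i=b(X_i,h_i)$. Then

$$
\mathrm{gen}(\theta)=\frac12\Bigl(\mathbb E\xi^2-\frac1n\sum_i\xi_i^2\Bigr)+\frac1n\sum_i\xi_ib_i+\frac12\Bigl(Pb_\theta^2-\frac1n\sum_ib_i^2\Bigr).\tag{12}
$$

The noise is subgaussian with parameter $\sigma$. By Bernstein's inequality, the first term is $O(\sigma^2\sqrt{t/n})$ outside an event of probability $2e^{-t}\le\delta/3$.

For the second term, take

$$
w=\exp\bigl(sb(x,u)(y-f^\star(x))-\kappa(sb(x,u))\bigr).
$$

Here $Pw_\theta=1$, and both $T_\pm$ equal the distribution function of $\nu_{sb}$ at $y-f^\star(x)$. Differentiation gives

$$
a_\pm=s\,\zeta_{sb}(y-f^\star(x))\,\mathbf 1\{|u|<B\}.
$$

So $w$ is admissible for $|s|\le1/(2\sigma^2)$. Write $a_i=s\zeta_i$, where $\zeta_i\in[0,\sigma^2]$. Since $|b|\le2B$, inequality (10) gives

$$
s\sum_i\xi_ib_i\le s\sum_i\zeta_iS_{ii}+ns^2\sigma^2(2B^2+\sigma^2)+t .
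$$

Use the two values $s=\pm\sqrt{t/n}\big/\bigl(2\sigma\sqrt{2B^2+\sigma^2}\bigr)$. With probability at least $1-\delta/3$, the second term of (12) lies within $O((\sigma^2+B^2)\sqrt{t/n})$ of the interval $[0,\sigma^2\mathrm{df}/n]$. For Gaussian noise, $\zeta_i=\sigma^2\mathbf 1\{|h_i|<B\}$ for both values of $s$. The term then lies within the same distance of $\frac{\sigma^2}n\sum_{|h_i|<B}S_{ii}$.

For the third term, apply Theorem 5 to $g=b^2/(4B^2)$. The derivative $\partial_ug$ vanishes unless $|u|<B$. In that case $y\ge u$ implies $y-f^\star(x)\ge-2B$. By log concavity, $\mathbb P(\xi>z)/\nu(z)$ is nonincreasing, so it is at most $\Gamma$ on this range. The lower tail is treated in the same way. Hence

$$
|K_\pm|\le\frac{|b|\Gamma}{2B^2}\le\frac\Gamma B .
$$

With probability at least $1-\delta/3$, the third term of (12) is therefore at most

$$
\frac\Gamma n\sum_i|b_i|S_{ii}+10\max(B^2,B\Gamma)\sqrt{\frac tn}
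$$

in absolute value. Adding the three estimates proves (5) and (6). ∎

*Proof of Corollary 7.* Now let $b(x,u)=u-f^\star(x)$, without clipping, and take $g=\min(b^2/\sigma^2,1)$. The derivative $\partial_ug$ vanishes unless $|b|<\sigma$, where its absolute value is $2\sqrt g/\sigma$. For $z\ge-\sigma$ we have $\mathbb P(\xi>z)/\nu(z)\le3.5\sigma$. Thus $|K_\pm|\le7\sqrt g$.

Apply (11) with $\tau=1/300$, and use $7\sqrt{g_i}\,S_{ii}\le g_i/2+25S_{ii}$. This gives

$$
Pg_\theta\le\frac2{n\sigma^2}\sum_ib_i^2+\frac{25\,\mathrm{df}+300t}n.\tag{13}
$$

Next use the exponential weight from the previous proof, with this $b$ and $s=1/(2\sigma^2)$. Then $A=I/2$, the right side of (10) is at most $\mathrm{df}+t$, and so

$$
2\sum_i\xi_ib_i\le\frac12\sum_ib_i^2+4\sigma^2(\mathrm{df}+t).
$$

Since $\sum_ib_i^2=\|Y-h\|^2-\sum_i\xi_i^2+2\sum_i\xi_ib_i$, it follows that

$$
\sum_ib_i^2\le2\Bigl(\|Y-h\|^2-\sum_i\xi_i^2\Bigr)+8\sigma^2(\mathrm{df}+t).
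$$

With probability at least $1-e^{-t}$, we have $\sum_i\xi_i^2\ge\sigma^2(n-2\sqrt{nt})$ [18]. Substituting into (13) yields

$$
Pg_\theta\le4\Bigl(\frac{\|Y-h\|^2}{n\sigma^2}-1\Bigr)+\frac{41\,\mathrm{df}+316t}n+8\sqrt{\frac tn}.
$$

The three failure probabilities sum to less than $\delta$. The claim follows from $t\le n$ and $([u]-f^\star(x))^2\le\max(\sigma^2,4B^2)\,g$. ∎

## Appendix C. Geometric Proofs

Let $\mathbf X$ be the $n\times d$ matrix of inputs.

### C.1 Proof of Proposition 8

Since $c_j^2+\|v_j\|^2\ge2|c_j|\|v_j\|$, the set $\mathcal C$ lies in the convex cone generated by $(0,1)$ and the vectors $(\pm(\mathbf Xv)_+,n\lambda)$ with $\|v\|=1$. By Carathéodory's theorem, each point of this cone is a nonnegative combination of at most $n+1$ generators. Units with $|c_j|=\|v_j\|$ realize that combination. Hence $\mathcal C$ equals the cone.

Suppose a local minimizer $\theta$, with fitted vector $h$ and residual vector $r$, has a zero unit. Replace that unit by $(\pm\varepsilon,\varepsilon v)$ with $\|v\|=1$. The objective changes by

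$$
\varepsilon^2\bigl(n\lambda\mp\langle r,(\mathbf Xv)_+\rangle\bigr)+O(\varepsilon^4).
$$

Thus $|\langle r,(\mathbf Xv)_+\rangle|\le n\lambda$, which gives $\sum_ir_if(x_i;\theta')\le\Omega(\theta')$ for all $\theta'$. Stationarity under scaling of $\theta$ gives $\langle r,h\rangle=\Omega(\theta)$. Together these imply (2).

If no unit is zero, the $q>n$ vectors $c_j(\mathbf Xv_j)_+$ satisfy a nontrivial linear relation with coefficients $\gamma_j$. Multiply unit $j$ by $\sqrt{1+s\gamma_j}$. For small $|s|$, the fit is unchanged and the penalty is affine in $s$. So the point is not a strict local minimizer. ∎

### C.2 Proof of Proposition 9 and Corollary 10

**A smooth family through each minimizer.** The set of pairs $(y,\theta)$ such that $\theta$ minimizes (1) is semialgebraic. Partition it into finitely many smooth manifolds on which the signs of all $c_j$ and $v_j^\top x_i$ are constant, counting zero as a sign [19]. By Sard's theorem, almost every $y$ is a regular value of the projection $(y,\theta)\mapsto y$ on each manifold. For such a $y$, every minimizer lies on a smooth local family of minimizers with the same signs, indexed by all nearby response vectors.

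Every minimizer satisfies $|c_j|=\|v_j\|$, since otherwise rescaling the unit would lower the penalty. Zero units stay zero along the family, and we discard them. For each remaining unit, let $D_j=\operatorname{diag}(\mathbf 1\{v_j^\top x_i>0\})$. Let $P_j$ be the orthogonal projection onto

$$
\{v:v^\top x_i=0\text{ for every }i\text{ with }v_j^\top x_i=0\}.
$$

Both matrices are constant along the family. The objective is smooth in $v_j$ within this subspace, so, with $r=y-h$,

$$
n\lambda v_j=c_jP_j\mathbf X^\top D_jr,\qquad h=\sum_jc_jD_j\mathbf Xv_j.\tag{14}
$$

**The derivative.** Differentiate in an arbitrary direction $\dot y$. The first identity in (14) gives

$$
\eta_j:=\dot v_j-\frac{\dot c_j}{c_j}v_j=\frac{c_j}{n\lambda}P_j\mathbf X^\top D_j\dot r .
$$

Differentiating $c_j^2=\|v_j\|^2$ shows that $v_j^\top\eta_j=0$. Since $P_jv_j=v_j$, the vector $\dot r$ is orthogonal to every $D_j\mathbf Xv_j$. These vectors span a space $W$ of dimension $k$.

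The second identity in (14) gives

$$
\dot y-\dot r=2\sum_j\dot c_jD_j\mathbf Xv_j+Q\dot r,\qquad
Q=\frac1{n\lambda}\sum_jc_j^2D_j\mathbf XP_j\mathbf X^\top D_j .
$$

Let $\Pi$ be the projection onto $W^\perp$, and put $Q_0=\Pi Q\Pi$. Applying $\Pi$ and using $\Pi\dot r=\dot r$ yields $\dot r=(I+Q_0)^{-1}\Pi\dot y$. Therefore

$$
S=(I-\Pi)+Q_0(I+Q_0)^{-1}.
$$

The two summands have orthogonal ranges, and the first is a projection of rank $k$.

The Jacobian block for $v_j$ is $c_jD_j\mathbf X$, so $Q\preceq JJ^\top/(n\lambda)$. By the minimax principle, the $j$th largest eigenvalue of $Q_0$ is at most $\mu_j/\lambda$. Taking the traces of $S$ and $S^2$ proves Proposition 9.

**The corollary.** The responses have a density given the inputs, so Proposition 9 holds almost surely. Together with Proposition 8 and (5), it gives the bound in Corollary 10.

The covering estimate follows the argument of [1]. The centres of an $\varepsilon$-cover span a subspace of dimension at most $\mathcal C_J(\varepsilon)$ that lies within $\varepsilon$ of every row of $J$. Hence $\sum_{j>\mathcal C_J(\varepsilon)}\mu_j\le\varepsilon^2$. The inequality $\mu/(\mu+\lambda)\le\min(1,\mu/\lambda)$ finishes the proof. ∎

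## Appendix D. Extended Related Work

**Risk estimation.** Second order Stein identities control the fluctuations of fixed design risk estimates [20]. Under random design, approximate leave one out estimates [21] and the estimates of [7] correct the training error using derivatives of the fit. Their guarantees use distributional assumptions on the covariates. Where they apply, they provide computable point estimates. The exact weights in Theorem 5 depend on the unknown conditional law, so our computable statements are the bounds in (5) and Corollaries 7 and 10. To our knowledge, these are the first high probability bounds on the random design gap by the observed degrees of freedom that hold for every convex penalty and every input law.

**Compression.** Scenario theory applies to support vector regression because its loss is flat on a tube, so observations inside the tube can be discarded [22]. Poisson hull identities similarly relate the points that generate a hull to the mass left outside it [23]. Square loss has no flat part. In our argument the band exists only in the proof, and its length encodes the loss being evaluated.

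**Learned feature spectra.** Li and Xu [24] derive pointwise bounds for deep networks from layerwise feature spectra. Their setting includes architectures and parameters that ours does not. Corollary 10 is specific to minimizers of shallow networks. It uses their optimality to obtain a complexity term of order $1/n$ with no factor of width or input dimension.
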